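\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\vm}{\boldsymbol{m}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vpsi}{\boldsymbol{\psi}}

\title{A Short Proof of the Communication Limits for\\ Single-Symbol Oblivious Updates under Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A storage node that has missed a change to one message symbol must catch up by downloading from other nodes, none of which knows what changed. Nakkiran, Shah and Rashmi determined the cost of this task for non-interactive, zero-error protocols and linear codes in which a node stores at least two independent symbols. A download of two symbols is always necessary, and over large fields there are minimum-bandwidth regenerating codes for which it is sufficient. Under an $(n,k)$ maximum-distance-separable (MDS) code, at least $k$ nodes must be contacted, and if exactly $k$ are contacted then each must send two symbols. This too is attained over large fields.

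We give a shorter, self-contained proof of these results. All the lower bounds come from one lemma that exhibits $q^2$ messages needing distinct downloads, where $q$ is the field size. Both upper bounds come from distributing the rows of a Cauchy matrix among the nodes. In particular, the complete-graph repair-by-transfer code takes the place of the original product-matrix and Schwartz--Zippel argument, which makes the regenerating code and its field size explicit.
\end{abstract}

\section{Introduction}
A distributed storage system keeps coded pieces of its data on many nodes, and at any moment some of these nodes may be unreachable. If the data is edited during such an absence, the returning node holds an outdated piece. In a system that keeps no history of edits, this \emph{stale} node can rely only on its old contents and on what other nodes can compute from their current contents. Refreshing it under these conditions is called an \emph{oblivious update}.

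The problem was posed by Nakkiran, Shah and Rashmi~\cite{NSR}, whose main result gives the least possible download when the code is linear and one message symbol changes. The result has a lower bound and a construction for general linear codes, and another such pair for MDS codes with $k$ nodes contacted. Two steps account for most of the work. The MDS lower bound builds two families of $q^A$ messages, where $A$ is the node size, passes back and forth between them, and uses the pigeonhole principle twice. The general construction starts from the product-matrix codes of~\cite{RSK}, imposes a family of polynomial inequalities on their coefficients, and satisfies these through the Schwartz--Zippel lemma.

Later work has concentrated on a single sender who knows the whole new message. Prakash and M\'edard~\cite{PM} treat changes to several symbols, using maximally recoverable codes for constructions and the chromatic number of a characteristic graph for the bound on non-linear senders. Ghosh and Natarajan~\cite{GN} study the same problem over small fields. The distributed MDS problem reappears in Dubey's work on quantum protocols~\cite{Dubey}. The short argument for the classical bound there fixes the data of $k-1$ nodes and asserts that the remaining $q^A$ messages all need distinct replies. This holds for $A=2$, by Lemma~\ref{lem:lower} below, but for $A>2$ it fails for the MDS code of~\cite{NSR}, so it cannot replace the original proof. Finally, \cite{PM} mentions a manuscript~\cite{NSRR} that extends~\cite{NSR}. We have not seen that manuscript and make no comparison with it.

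In this paper we reprove the result of~\cite{NSR}, in the same model and for the same code parameters, without either of the two steps above. For the lower bounds, we select $q^2$ messages by prescribing only what they place in the stale node, and show that they need distinct downloads (Section~\ref{sec:lower}). An MDS code lets us prescribe zeros at $k-1$ other nodes as well, and both MDS bounds follow at once (Section~\ref{sec:lowermds}). For the general construction, we place Cauchy-coded symbols on the edges of a complete graph, so that an update needs only fresh copies of two stored symbols (Section~\ref{sec:graph}). This code is explicit, which addresses a question raised at the end of~\cite{NSR}. The MDS construction of~\cite{NSR} is already simple, and we include it unchanged (Section~\ref{sec:mds}).

The ingredients have earlier sources. Bounding communication by a set of pairwise confusable inputs goes back to Witsenhausen~\cite{Wit}. Splitting a difference of two symbols into two single changes, and setting $k-1$ nodes to zero, are both steps of the proofs in~\cite{NSR}; see also~\cite[Theorem III.1]{PM}. The complete-graph layout is the repair-by-transfer code of Rashmi, Shah, Kumar and Ramchandran~\cite{RSKR,SRKR}. The decoding step is ordinary syndrome decoding, used for updates in~\cite{NSR,PM,GN}. What we add is the direct choice of messages that yields all the lower bounds together, and the observation that the complete-graph code supports optimal updates once a single Cauchy matrix encodes the whole message.

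\section{Problem Description}
\subsection{Problem Setting}\label{sec:model}
We work in the model of~\cite{NSR}. A message $\vm\in\F^B$ is stored on $n$ nodes. Node $\ell$ holds $G_\ell\vm$, where $G_\ell$ is an $A\times B$ matrix of rank $A\ge2$. While node $s$ is offline, the message becomes $\vm'$, which differs from $\vm$ in at most one coordinate. Every node $\ell\neq s$ then holds $G_\ell\vm'$.

Node $s$ contacts a fixed set of other nodes, its \emph{helpers}. Each helper replies with an arbitrary, possibly non-linear, function of its own contents. The choice of function may depend on $s$ and on the set of helpers. We write $f(\vm')$ for the list of all replies and call it the \emph{download}. The protocol is \emph{correct} if $G_s\vm$ and $f(\vm')$ always determine $G_s\vm'$. A reply, or a download, with $R$ possible values costs $\log_2R$ bits.

The code is $(n,k)$ \emph{MDS} if $B=kA$ and the contents of any $k$ nodes determine the message. The map from messages to the contents of $k$ given nodes is then an injection between two sets of size $q^{kA}$. Hence \emph{the contents of any $k$ nodes of an MDS code can be prescribed arbitrarily}.

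A matrix is \emph{superregular} if all its square submatrices are invertible. An $N\times B$ superregular matrix exists whenever $q\ge N+B$: take the Cauchy matrix with entries $1/(\lambda_i-\mu_j)$, where $\lambda_1,\dots,\lambda_N,\mu_1,\dots,\mu_B$ are distinct.\footnote{Here is the standard proof. Suppose $\sum_{j\in J}v_j/(\lambda_i-\mu_j)=0$ for $|J|$ values of $i$. The polynomial $\sum_{j\in J}v_j\prod_{l\in J\setminus\{j\}}(X-\mu_l)$ then has $|J|$ roots and degree less than $|J|$, so it is zero. Setting $X=\mu_j$ gives $v_j=0$.}

\textit{Notation:} The $j$th unit vector of $\F^B$ is $\ve_j$, and $\vg_j=G_s\ve_j$ is the $j$th column of $G_s$.

\subsection{Example}
Table~\ref{tab:example} shows a code over $\mathbb{F}_{11}$ with $n=4$, $A=3$ and $B=5$, the parameters of the example in~\cite{NSR}. The message is encoded into six symbols $w_i=\sum_{j=1}^5 m_j/(i+j-1)$, and each pair of nodes shares one of them. Any two nodes together hold five of the $w_i$, which determine the message.

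\begin{table}[t]
\centering
\caption{A code over $\mathbb{F}_{11}$ with optimal oblivious updates}
\label{tab:example}
\begin{tabular}{c|ccccc|c}
Symbol & $m_1$ & $m_2$ & $m_3$ & $m_4$ & $m_5$ & Stored at nodes\\ \hline
$w_1$ & 1 & 6 & 4 & 3 & 9 & 1, 2\\
$w_2$ & 6 & 4 & 3 & 9 & 2 & 1, 3\\
$w_3$ & 4 & 3 & 9 & 2 & 8 & 1, 4\\
$w_4$ & 3 & 9 & 2 & 8 & 7 & 2, 3\\
$w_5$ & 9 & 2 & 8 & 7 & 5 & 2, 4\\
$w_6$ & 2 & 8 & 7 & 5 & 10 & 3, 4
\end{tabular}
\end{table}

Let node $4$ be stale. It fetches the new $w_3$ from node $1$ and the new $w_5$ from node $2$. A change to $m_1,\dots,m_5$ makes the ratio of the increments of $w_5$ and $w_3$ equal to $5,8,7,9,2$, respectively, so this ratio locates the change. For instance, if $w_3$ has grown by $6$ and $w_5$ by $4$, the ratio is $4/6=8$. Thus $m_2$ has grown by $6/3=2$, and node $4$ finishes by adding $8\cdot2=5$ to $w_6$.

\section{Lower Bound for General Linear Codes}\label{sec:lower}
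Since $G_s$ has rank at least two, we may number the message symbols so that $\vg_1$ and $\vg_2$ are linearly independent. The following lemma is the source of every lower bound in the paper.

\begin{lemma}\label{lem:lower}
For each $(a,b)\in\F^2$, let $\vx_{a,b}$ be any message with
\[
G_s\vx_{a,b}=a\vg_1+b\vg_2 .
\]
Under a correct protocol, the $q^2$ downloads $f(\vx_{a,b})$ are distinct.
\end{lemma}
\begin{IEEEproof}
Let $(a,b)\ne(c,d)$, and consider the two updates
\begin{equation}\label{eq:two}
\begin{aligned}
\vx_{a,b}+(c-a)\ve_1&\ \longrightarrow\ \vx_{a,b},\\
\vx_{c,d}+(b-d)\ve_2&\ \longrightarrow\ \vx_{c,d}.
\end{aligned}
\end{equation}
Each changes at most one symbol. Node $s$ starts from $c\vg_1+b\vg_2$ in both, but must end with $a\vg_1+b\vg_2$ in the first and with the different vector $c\vg_1+d\vg_2$ in the second. So the downloads differ.
\end{IEEEproof}

\begin{theorem}[{\cite[Theorem 1]{NSR}}]\label{thm:lower}
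Under any linear code with $\operatorname{rank}G_s\ge2$, a correct protocol downloads at least $2\log_2q$ bits, whatever the number of helpers. This remains true if every helper is given all of $\vm'$ and the stale node is given all of $\vm$.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:lower} with $\vx_{a,b}=a\ve_1+b\ve_2$. The extra information does not affect its proof, because $f$ may be any function of $\vm'$ there, and the two old messages in~\eqref{eq:two} are now the same vector $c\ve_1+b\ve_2$.
\end{IEEEproof}

\section{Explicit Codes Meeting the Lower Bound}\label{sec:graph}
We next attain Theorem~\ref{thm:lower} without any extra information, by a code that is also optimal for repairing lost nodes.

\subsection{Encoding}\label{sec:graphenc}
Let $n\ge3$, $1\le k\le n-1$ and $P\ge1$ be integers. As in~\cite{NSR}, the message and node sizes are
\[
B=P\left(k(n-1)-\binom k2\right),\qquad A=P(n-1),
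\]
and a message of any other length is padded with zeros. Let $\Gamma$ be a superregular matrix with $P\binom n2$ rows and $B$ columns. A Cauchy matrix provides one over every field with
\[
q\ \ge\ B+P\binom n2 .
\]
View the nodes as the vertices of a complete graph, and distribute the entries of $\Gamma\vm$ among the edges, $P$ to each edge. Every node stores the $A$ entries on its incident edges.

This is the layout of~\cite{RSKR,SRKR}. In~\cite{SRKR} the message is cut into $P$ stripes, and each is encoded by an arbitrary MDS code. We encode the whole message by one superregular matrix, so that any two coded symbols can locate a change anywhere in it.

\subsection{Update Algorithm and Performance}
Both of our constructions use the following decoding step.

\begin{lemma}\label{lem:decode}
Let $H$ be a $2\times B$ matrix whose rows lie in the row space of $G_s$ and whose $2\times2$ submatrices are all invertible. Then node $s$ can update its contents from $H\vm'$.
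\end{lemma}
\begin{IEEEproof}
Write $\vm'-\vm=\delta\ve_j$. The node computes $H\vm$ from its contents and subtracts it from $H\vm'$ to get $\delta\vh_j$, where $\vh_j$ is column $j$ of $H$. The columns are non-zero and no two are proportional. So this vector shows whether $\delta=0$, and otherwise determines $j$ and $\delta$. The node adds $\delta\vg_j$ to its contents.
\end{IEEEproof}

\begin{theorem}[{cf.~\cite[Theorem 2]{NSR}}]\label{thm:graph}
Under the code of Section~\ref{sec:graphenc}, any stale node can correct a change of at most one message symbol using any two helpers, each of which sends one symbol.
\end{theorem}
\begin{IEEEproof}
Each helper sends the first entry on the edge joining it to $s$. The replies form $H\vm'$, where $H$ consists of two distinct rows of $\Gamma$, both of which are rows of $G_s$. Lemma~\ref{lem:decode} applies.
\end{IEEEproof}

To state the remaining properties, we recall the storage-bandwidth tradeoff of~\cite{Dimakis}. If any $k$ nodes determine the message, and any lost node can be rebuilt by downloading $\beta$ symbols from each of the other $n-1$, then
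\begin{equation}\label{eq:cut}
B\le\sum_{i=0}^{k-1}\min\{A,\,(n-1-i)\beta\}.
\end{equation}
Such a code is called \emph{optimal} if equality holds and neither $A$ nor $\beta$ can be lowered without violating~\eqref{eq:cut}.

\begin{theorem}[{cf.~\cite[Theorem 3]{NSR}}]\label{thm:mbr}
Under the code of Section~\ref{sec:graphenc}, any $k$ nodes determine the message. The code is optimal for~\eqref{eq:cut}, at the minimum-bandwidth point $A=(n-1)\beta$.
\end{theorem}
\begin{IEEEproof}
We count as in~\cite{RSKR,SRKR}. Any $k$ vertices meet $k(n-1)-\binom k2$ edges. They therefore hold $B$ entries of $\Gamma\vm$, and the corresponding $B\times B$ submatrix of $\Gamma$ is invertible. A lost node is rebuilt by copying the $\beta=P$ entries that it shared with each other node. The right side of~\eqref{eq:cut} is then $\sum_{i=0}^{k-1}(n-1-i)P=B$. Lowering $A$ or $\beta$ decreases the term $i=0$ and increases no term.
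\end{IEEEproof}

\begin{remark}
In~\cite{NSR}, these properties are stated for a product-matrix code with the same $n,k,A,B$ and sufficiently large $q$. We do not need that code, but Lemma~\ref{lem:decode} also gives its update guarantee. There the message fills symmetric matrices $M_1,\dots,M_P$, node $\ell$ stores the vectors $\vpsi_\ell^TM_p$, and helper $u$ evaluates $\sum_p\eta_{u,p}\vpsi_u^TM_p\vpsi_s$ for fixed coefficients $\eta_{u,p}$. By symmetry, this is also a linear function of the contents of node $s$. Condition~(b) of that construction, applied to pairs of distinct message symbols, says that the matrix $H$ formed by two such functions has invertible $2\times2$ submatrices.
\end{remark}

\section{Lower Bounds for MDS Codes}\label{sec:lowermds}
Lemma~\ref{lem:lower} constrains the messages $\vx_{a,b}$ only at node $s$. Under an MDS code we are free to fix them at $k-1$ more nodes.

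\begin{theorem}[{\cite[Theorem 4]{NSR}}]\label{thm:lowermds}
Under any linear $(n,k)$ MDS code with $A\ge2$, a correct protocol uses at least $k$ helpers. If it uses exactly $k$, then each of them sends at least $2\log_2q$ bits.
\end{theorem}
\begin{IEEEproof}
Let $T$ be any set of $k-1$ nodes other than $s$. Let $\vx_{a,b}$ be the message that places $a\vg_1+b\vg_2$ in node $s$ and zero in every node of $T$. A helper in $T$ gives the same reply for all these messages. By Lemma~\ref{lem:lower}, the replies of the helpers outside $T$ must therefore take at least $q^2$ joint values.

If there were fewer than $k$ helpers, we could choose $T$ to contain all of them, a contradiction. If there are exactly $k$, choose $T$ to contain all but any given one. The reply of that helper then takes at least $q^2$ values.
\end{IEEEproof}

\begin{remark}\label{rem:more}
With $r\ge k$ helpers, the same proof shows that any $r-k+1$ of them together send at least $2\log_2q$ bits. Averaging over these subsets, the costs of the $r$ replies sum to at least $\frac{2r}{r-k+1}\log_2q$ bits. This is the analogue of the cut-set bound for repair in~\cite{Dimakis}.
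\end{remark}

\section{MDS Codes Meeting the Lower Bounds}\label{sec:mds}
The code and protocol in this section are those of~\cite{NSR}.

\subsection{Encoding}\label{sec:mdsenc}
Let $1\le k<n$, $A\ge2$ and $B=kA$. Let $\Gamma$ be any $nA\times B$ superregular matrix; one exists whenever $q\ge(n+k)A$. Distribute the entries of $\Gamma\vm$ among the nodes, $A$ to each node.

\subsection{Update Algorithm and Performance}
\begin{theorem}[{\cite[Theorems 5 and 6]{NSR}}]\label{thm:mds}
The code of Section~\ref{sec:mdsenc} is $(n,k)$ MDS. Any stale node can correct a change of at most one message symbol using any $k$ helpers, each of which sends two symbols.
\end{theorem}
\begin{IEEEproof}
The rows of $\Gamma$ belonging to any $k$ nodes form an invertible $B\times B$ matrix, so the code is MDS. Let $H$ consist of two rows of $G_s$. By the same invertibility, $H\vm'$ is a linear function of the contents of the $k$ helpers. It is thus a sum of $k$ vectors in $\F^2$, each computable by one helper. The helpers send these vectors, and node $s$ adds them and applies Lemma~\ref{lem:decode}.
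\end{IEEEproof}

\section{Summary and Open Problems}
The limits found in~\cite{NSR} for single-symbol updates under linear codes rest on two facts. First, any two vectors in the plane spanned by $\vg_1$ and $\vg_2$ can be reached from the same stale contents, so the download must distinguish all $q^2$ of them. Second, two symbols coded by a superregular matrix identify a single change. The first fact gives Theorems~\ref{thm:lower} and~\ref{thm:lowermds}, and the second gives Theorems~\ref{thm:graph} and~\ref{thm:mds}.

Like~\cite{NSR}, this paper does not treat non-linear storage codes or interactive protocols. Lemma~\ref{lem:lower} uses the linearity of the stale node's encoding, and it needs the replies to be independent of the stale contents. We also leave open for which parameters the bound of Remark~\ref{rem:more} can be attained with more than $k$ helpers.

\end{document}
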